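# Backward Implicit SARSA: Optimal Policy Control with Arbitrary Constant Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit updates were introduced into Q-learning and SARSA to make the step-size unimportant. Their existing guarantees require a projection and, for a constant step-size, leave an error term that grows with it. We show that both can be removed. We apply the implicit SARSA update backward in time along short segments of a single trajectory, and act on the sum of the resulting weight vectors. Suppose that the action-value functions are linear in the features and that the features are persistently excited. Then the current policy becomes optimal at the rate $\widetilde O(T^{-1/2})$ in the number of transitions. This holds for **every** constant value step-size $\beta\in(0,\infty]$ and **every** constant policy step-size $\eta\in(0,\infty]$, and the leading term depends on neither. The case $\eta=\infty$ is $\epsilon$-greedy control. No projection, mixing assumption or Lipschitz condition on the policy is needed. The proof rests on an energy inequality for the reversed update, valid on every trajectory, and on a proof that greedy policy iteration averages out its evaluation errors at the square-root rate.

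## 1 Introduction

Value-based reinforcement learning alternates between estimating the return of each action and favoring the actions that look best. In Q-learning and SARSA the estimation is governed by a step-size, which is hard to choose once features replace a table. A large step-size can make the weights diverge. A stable constant step-size generally leaves a bias that averaging does not remove, and the schedules that come with guarantees usually involve unknown mixing times or eigenvalues. Policy improvement adds a second parameter, since noisy estimates are usually thought to require a slowly changing policy.

Kim and Laber [11] addressed the first difficulty by making the updates implicit. Their projected algorithms admit error bounds over a wide range of step-sizes. For a constant step-size $\beta$, however, their SARSA bound contains a term of order $\beta(1+\beta)$ that does not decay, and it applies only to policies with a small Lipschitz constant. We ask whether an implicit method can find an optimal policy at the usual statistical rate, whatever step-sizes it is given. We show that it can, if the same update is applied in the opposite order.

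### 1.1 Related Works

**Convergence Analysis.** Linear SARSA converges when the policy has a small Lipschitz constant [20, 31]. Otherwise it can chatter [7], and the known guarantees give convergence to a region [29]. Constant step-sizes bias both temporal difference (TD) learning on Markovian data [9] and Q-learning [30]. Recent work reduces the tuning needed for policy evaluation, using decreasing schedules [15, 17] or independent samples [12].

**Implicit Updates and Reverse Replay.** Implicit stochastic gradient methods are studied in [25], and our update is that of [11]. Backward replay goes back to Lin [18]. The observation that reversing a trajectory decorrelates the noise from the later updates is due to Kowshik et al. [13]. It was applied to Q-learning, with small explicit steps and a target network, in [3]. For $\gamma=0$, our dual weights are the decorrelating weights of [5]. Related energy arguments appear for least mean squares in [8] and for a forward variant of TD learning in [24].

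**Large Policy Updates.** Acting on a sum of value estimates is the principle of Politex [1] and of the natural policy gradient method [2]. With noisy estimates, the analyses we know use either small policy steps [1, 14] or large steps with accurate evaluations [16, 28]. Arbitrary learning rates are known to be admissible for tabular softmax policy gradient [19, 22]. Error averaging is known for gap-increasing forms of value iteration [4, 27]. Closest to our improvement step, Tsitsiklis [26] proved that tabular greedy policy iteration with averaged Monte Carlo estimates converges, without giving a rate.

### 1.2 Contributions

- **Backward implicit SARSA.** We give an algorithm whose cost per transition is linear in the number of features. It runs on one trajectory and chooses its own segment lengths.
- **Evaluation at every step-size.** A backward sweep is stable on every trajectory (Proposition 3.1). Up to a vanishing transient and the approximation error, its output is unbiased and sub-Gaussian, uniformly in $\beta$ (Theorem 4.3).
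- **Improvement at every step-size.** Greedy and softmax policies based on summed estimates converge at the rate $J^{-1/2}$ in the number of rounds, even when each estimate has error of constant order (Theorem 4.4). This also gives a rate for the algorithm of [26] with uniform averaging.
- **Optimal control without calibration.** Combining these gives a last-iterate bound whose leading term is free of both step-sizes (Theorem 4.6). To our knowledge, it is the first guarantee of convergence to an optimal policy for TD control with function approximation and arbitrary constant step-sizes.

## 2 Background

**Markov Decision Processes.** We consider a state space $\mathcal S$, a finite action space $\mathcal A$, possibly random rewards in $[0,b]$, and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$ and state transition operator $P_\pi$. Write $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$. We use the performance difference identity [10]:

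$$
V^{\pi}-V^{\pi'}=(I-\gamma P_\pi)^{-1}\big(\langle\pi,Q^{\pi'}\rangle-V^{\pi'}\big). \tag{1}
$$

**Exploration.** Let $p$ be a policy, $u$ the uniform policy, and $\epsilon\in[0,1)$. At time $t$ the agent draws an independent $X_t\sim\mathrm{Bernoulli}(\epsilon)$. It samples $A_t$ from $u$ if $X_t=1$, and from $p$ otherwise. We treat two modes together.

| Mode | Target policy $\pi$ | Discount $\gamma_t$ used in the update | Upper bound $\bar\gamma$ |
|---|---|---|---|
| On-policy | $\epsilon u+(1-\epsilon)p$ | $\gamma$ | $\gamma$ |
| Off-policy, for $\epsilon<1-\gamma$ | $p$ | $\gamma(1-X_t)/(1-\epsilon)$ | $\gamma/(1-\epsilon)$ |

Put $H=1/(1-\bar\gamma)$. In both modes,

$$
R_t+\gamma_{t+1}Q^\pi(S_{t+1},A_{t+1})\ \text{ lies in }[0,bH]\text{ and has conditional mean }Q^\pi(S_t,A_t). \tag{2}
$$

Let $\pi^\star$ be the best target policy as $p$ varies, and let $V^\star$ be its value. It is the best $\epsilon$-soft policy in the first mode, and an optimal policy of the MDP in the second.

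**Linear Function Approximation.** Action values are approximated by $\phi(s,a)^\top\theta$ with $\theta\in\mathbb R^M$. We assume $\kappa\le\|\phi(s,a)\|^2\le1$ for a known $\kappa>0$. One-hot features, normalized features and features with an intercept satisfy this after scaling. Write $\phi_t=\phi(S_t,A_t)$.

**Implicit SARSA.** The update of [11] maps $\theta$ to the solution $\theta^+$ of $\theta^+=\theta+\beta(R_t+\gamma_{t+1}\phi_{t+1}^\top\theta-\phi_t^\top\theta^+)\phi_t$. In closed form,

$$
\theta^+=\theta+\tilde\beta_t\big(R_t+\gamma_{t+1}\phi_{t+1}^\top\theta-\phi_t^\top\theta\big)\phi_t,\qquad \tilde\beta_t=\frac1{\beta^{-1}+\|\phi_t\|^2}. \tag{3}
$$

We allow $\beta=\infty$, with $\beta^{-1}=0$, and put $\alpha=1/(1+\beta^{-1})\in(0,1]$.

**Sensitivity to step-size.** In the usual order, (3) can diverge even on-policy. Take a deterministic three-cycle with zero rewards and features $(1,0)$, $(-1,0)$, $(-1/4,\sqrt{15}/4)$. In the limit $\beta=\infty$, $\gamma=1$, one trip around the cycle multiplies $\theta$ by a matrix with trace $-41/32$ and determinant $1/16$. This matrix has an eigenvalue below $-1$. By continuity, the iterates diverge from almost every starting point whenever $\beta$ is large and $\gamma$ is close to one.

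## 3 Policy Control via Backward Implicit Procedures

**Backward sweeps.** Given a segment of $n$ transitions, set $\vartheta_n=0$. For $t=n-1,\dots,0$, obtain $\vartheta_t$ from $\vartheta_{t+1}$ by applying (3) to transition $t$. The output is $\vartheta_0$.

In this order, the value $\phi_{t+1}^\top\vartheta_{t+1}$ in the target is exactly the quantity that the preceding implicit step solved for. This makes the errors telescope. At $\beta=\infty$ that value is the observed truncated return, so the sweep moves from TD learning toward Monte Carlo regression as $\beta$ grows.

We study the sweep through a recursion that runs forward in time. For $z\in\mathbb R^M$, start from $y_{-1}=z$ and $c_{-1}=0$, and let

$$
c_t=\tilde\beta_t\,\phi_t^\top(y_{t-1}+\gamma_tc_{t-1}\phi_t),\qquad d_t=c_t-\gamma_tc_{t-1},\qquad y_t=y_{t-1}-d_t\phi_t. \tag{4}
$$

Define

$$
\mu=\beta^{-1}+\kappa,\qquad \omega=\beta^{-1}+\frac{\mu}{2H},\qquad W_t(z)=\|y_t\|^2+\omega c_t^2 .
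$$

**Proposition 3.1** (Dual form and energy inequality). *For every trajectory, every $\beta\in(0,\infty]$ and every $z$,*

$$
z^\top\vartheta_0=\sum_{t<n}c_tR_t,\qquad\quad W_{t-1}(z)-W_t(z)\ \ge\ \frac{\omega}{H}c_{t-1}^2+\frac\mu2d_t^2 . \tag{5}
$$

*In particular, $\sum_{t\ge0}c_t^2\le 2\alpha H^2\|z\|^2/\kappa$.*

The weight $c_t$ is known before $R_t$ and $S_{t+1}$ are drawn. This is why a constant step-size will cause no bias.

**Segment lengths.** The energy $W_{n-1}$ measures how much the output still depends on the initialization. We monitor it along one random direction and stop when it is small. This combines the idea of coupling from the past [21] with randomized norm estimation [6].

**Policy improvement.** For $\eta<\infty$, let $p_\Theta(a|s)\propto\exp\{\eta\,\phi(s,a)^\top\Theta\}$. For $\eta=\infty$, let $p_\Theta$ be greedy for $\phi^\top\Theta$, with ties broken in a fixed order.

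> **Algorithm 1: Backward Implicit SARSA**
>
> **Input:** $\beta,\eta\in(0,\infty]$. Set $\Theta_1=0$. For $j=1,2,\dots$:
>
> 1. Set $p=p_{\Theta_j}$, and call the associated target policy $\pi_j$. Draw $\xi\sim\mathcal N(0,I_M)$.
> 2. Call the current state $S_0$. Act as in Section 2, running (4) from $z=\xi$. Stop after $n_j$ transitions, where $n_j$ is the first $n\ge1$ with $W_{n-1}(\xi)\le j^{-4}$.
> 3. Sweep the segment backward and call the output $\theta_j$.
> 4. Set $\Theta_{j+1}=\Theta_j+\theta_j$ and discard the segment.

Apart from action selection, the cost is $O(M)$ per transition.

## 4 Non-Asymptotic Analysis of Backward Implicit SARSA

Throughout, $\lesssim$ hides only universal constants.

**Assumption 4.1** (Persistent excitation). There are an integer $L\ge1$ and $\lambda>0$ such that, for every $p_\Theta$ and every $s$, the behavior described in Section 2 satisfies
$$
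\mathbb E\Big[\sum_{t<L}\phi_t\phi_t^\top\,\Big|\,S_0=s\Big]\succeq\lambda L\,I .
$$

This holds under the uniform geometric ergodicity assumed in [11], provided the stationary feature covariances are uniformly positive definite. It also allows periodic and reducible chains. The algorithm uses neither $L$ nor $\lambda$. Taking traces shows that $\lambda\le1$.

**Assumption 4.2** (Finite precision). The tuple $(\phi(s,a))_{a\in\mathcal A}$ takes at most $N<\infty$ values as $s$ varies.

Only $\log N$ enters the bounds. We can take $N\le|\mathcal S|$, and on any state space $\log N\lesssim M|\mathcal A|\times(\text{bits per coordinate})$.

Define the excitation time and the approximation error by

$$
\tau=LH+\frac H\lambda+\frac{L^2}{\kappa\lambda},\qquad\quad \Delta=\sup_\pi\min_\theta\|Q^\pi-\phi^\top\theta\|_\infty ,
$$

where $\pi$ ranges over the target policies of the $p_\Theta$. For tabular problems and linear MDPs, $\Delta=0$.

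### 4.1 Finite-time Analysis of Policy Evaluation

**Theorem 4.3** (One sweep under an arbitrary step-size). *Under Assumption 4.1, for every $\beta\in(0,\infty]$ there is a decomposition*
$$
\phi^\top\theta_j=Q^{\pi_j}+\phi^\top\zeta_j+e_j
$$
*such that, conditionally on the earlier rounds:*

1. *$\mathbb E\exp(z^\top\zeta_j)\le\exp(\sigma^2\|z\|^2/2)$ for all $z$, where $\sigma^2=\alpha b^2H^4/(2\kappa)$;*
2. *$\mathbb E\|e_j\|_\infty\lesssim\sqrt{\tau/\kappa}\,\{bH(1+\log j)j^{-2}+\Delta\log(2M)\}$;*
3. *$\mathbb E\,n_j\lesssim(\tau/\alpha)\log(2Mj)$.*

The segments have logarithmic length, and the noise $\zeta_j$ does not shrink with $j$. The improvement step therefore has to work with estimates that never become accurate.

### 4.2 Finite-time Analysis of Policy Improvement

The next result applies to any random bounded functions $q_1,q_2,\dots$ on $\mathcal S\times\mathcal A$. Let $\Psi_k=\sum_{i<k}q_i$, and let $\pi_k$ be the target policy obtained as in Section 3 with $\Psi_k$ in place of $\phi^\top\Theta$. Put $w_i=q_i-Q^{\pi_i}$ and

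$$
E_k=\max_{1\le j\le j'\le k}\ \max\Big\{\Big\|\sum_{j\le i<j'}w_i\Big\|_\infty,\ \Big\|\sum_{j\le i<j'}\langle\pi_i,w_i\rangle\Big\|_\infty\Big\}.
$$

The errors are summed before the norm is taken, so they can cancel.

**Theorem 4.4** (Error averaging under an arbitrary policy step-size). *Suppose $\mathbb EE_k\le K_1\sqrt k+K_2+K_3k$ for all $k$, with $K_1,K_2,K_3\ge0$. Then, for every $\eta\in(0,\infty]$ and $J\ge1$,*
$$
\mathbb E\max_{J\le k\le2J}\|V^\star-V^{\pi_k}\|_\infty\ \lesssim\ H^3\left\{\frac{K_1}{\sqrt J}+\frac{K_2+b+\eta^{-1}\log|\mathcal A|}{J^{2/3}}+K_3\right\}.
$$

**Remark 4.5** (Comparison with online learning and value iteration). The usual exponential-weights analysis has a term proportional to $\eta$, and the greedy rule can have linear regret on general loss sequences. Theorem 4.4 shows that neither cost arises in an MDP with unbiased evaluations. For a finite MDP with conditionally centered $\sigma$-sub-Gaussian errors, Lemma D.1 gives $K_1\lesssim\sigma\sqrt{\log(2|\mathcal S||\mathcal A|)}$ and $K_2=K_3=0$. By contrast, Q-learning with uniform averaging of its targets can converge as slowly as $J^{-(1-\gamma)}$ [23].

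### 4.3 Finite-time Analysis of Policy Control

**Theorem 4.6** (Control under arbitrary constant step-sizes). *Under Assumptions 4.1 and 4.2, for all $\beta,\eta\in(0,\infty]$ and $J\ge1$, Algorithm 1 satisfies*

$$
\begin{aligned}
\mathbb E\max_{J\le k\le2J}\|V^\star-V^{\pi_k}\|_\infty\ \lesssim\ & bH^5\sqrt{\frac{\tau\log(2N|\mathcal A|)\log(2MT)}{\kappa\,T}}\\
&+\frac{bH^4\sqrt{\tau/\kappa}+H^3\eta^{-1}\log|\mathcal A|}{J^{2/3}}+H^3\sqrt{\frac\tau\kappa}\,\log(2M)\,\Delta .
\end{aligned}
$$

*Here $T$ is the expected number of transitions in the first $J$ rounds, and $J\le T\lesssim(\tau/\alpha)J\log(2MJ)$.*

*If $\Delta=0$, then $\|V^\star-V^{\pi_j}\|_\infty\to0$ almost surely. If also $\eta=\infty$, then almost surely $V^{\pi_j}=V^\star$ for all large $j$.*

**Remark 4.7** (Comparison on step-size conditions). The first and third terms involve neither step-size. A small $\beta$ or $\eta$ affects only the second term, which is $\widetilde O(T^{-2/3})$. The whole bound is uniform over $\beta,\eta\in[1,\infty]$. In particular, one may set $\beta=\eta=\infty$ and have no step-size to choose.

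**Remark 4.8** (Comparison on convergence rate and error terms). The exponent $1/2$ is already optimal for two-armed bandits. The only term that does not decay comes from the features. The bounds of [11, 31] concern the distance to a projected fixed point, whose policy need not be near-optimal, whereas Theorem 4.6 concerns the value of the current policy at every state. The price is that a segment must be stored and the policy held fixed along it. We do not claim that the powers of $H$ and $\tau$ are sharp.

## 5 Conclusion

Applied backward in time, the implicit SARSA update is stable and free of step-size bias for every $\beta$. Acting on the sum of its outputs then averages away the remaining noise, however aggressively the policy changes. Together these facts give optimal control with no step-size to calibrate.

The results are theoretical, and we report no experiments. Exploration is assumed through Assumption 4.1, and the off-policy mode requires $\epsilon<1-\gamma$. Arbitrary behavior policies, the sharp dependence on the horizon, and nonlinear approximators are not treated here.

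## A Proof of Proposition 3.1

Put $z_t=y_{t-1}+\gamma_tc_{t-1}\phi_t$. By (4),
$$
z_0=z,\qquad c_t=\tilde\beta_t\phi_t^\top z_t,\qquad y_t=z_t-c_t\phi_t,\qquad z_{t+1}=z_t-c_t(\phi_t-\gamma_{t+1}\phi_{t+1}).
$$
Taking the inner product of (3) with $z_t$ gives $z_t^\top\vartheta_t=z_{t+1}^\top\vartheta_{t+1}+c_tR_t$. Summing over $t<n$ and using $\vartheta_n=0$ proves the identity in (5).

Next,
$$
\phi_t^\top y_t=c_t/\tilde\beta_t-c_t\|\phi_t\|^2=\beta^{-1}c_t. \tag{6}
$$
Since $y_{t-1}=y_t+d_t\phi_t$ and $2d_tc_t=d_t^2+c_t^2-\gamma_t^2c_{t-1}^2$, we have
$$
\|y_{t-1}\|^2-\|y_t\|^2=2\beta^{-1}d_tc_t+d_t^2\|\phi_t\|^2\ \ge\ \mu d_t^2+\beta^{-1}(c_t^2-\bar\gamma c_{t-1}^2).
$$
Also $|c_t|\le\bar\gamma|c_{t-1}|+|d_t|$, so convexity gives $c_t^2\le\bar\gamma c_{t-1}^2+Hd_t^2$. Applying this to half of the term $\mu d_t^2$ yields
$$
\|y_{t-1}\|^2-\|y_t\|^2\ \ge\ \tfrac\mu2d_t^2+\omega(c_t^2-\bar\gamma c_{t-1}^2),
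$$
which is the inequality in (5).

Summing that inequality gives $\sum_tc_t^2\le H\|z\|^2/\omega$. The last claim follows from
$$
\omega^{-1}\le2H\mu^{-1},\qquad\mu^{-1}\le\alpha/\kappa. \tag{7}
$$
∎

## B Proofs of Policy Evaluation Results

Fix a round $j$, condition on the earlier rounds, and write $n=n_j$. For the analysis, extend the segment to an infinite trajectory under the same behavior. This trajectory is independent of $\xi$. The extension beyond $S_n$ does not affect the algorithm, and we count it as part of the past in later rounds.

Recursion (4) is linear in $z$, so $W_t(z)=z^\top B_tz$ for a symmetric matrix $B_t$ determined by the trajectory. By (5),
$$
I=B_{-1}\succeq B_0\succeq B_1\succeq\dots\succeq0 .
$$

### B.1 Preliminary Lemmas

**Lemma B.1.** *There is an integer $n_0\le24\tau/\alpha$ such that $\mathbb EB_{in_0-1}\preceq4^{-i}I$ for all $i\ge0$.*

**Proof.** Fix $z$ and $t_0\ge0$. Let $y=y_{t_0-1}$ and $\mathcal I=\{t_0,\dots,t_0+L-1\}$. For $t\in\mathcal I$, (4) and (6) give
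$$
\phi_t^\top y=\beta^{-1}c_t+\sum_{l=t_0}^td_l\,\phi_t^\top\phi_l .
$$
Put $\Lambda=\max\{2H/\beta,\,4L^2/\kappa\}$. By Cauchy–Schwarz, and because $\omega\ge\beta^{-1}$ and $\mu\ge\kappa$,
$$
\sum_{t\in\mathcal I}(\phi_t^\top y)^2\le\sum_{t\in\mathcal I}\big(2\beta^{-2}c_t^2+2L^2d_t^2\big)\le\Lambda\sum_{t\in\mathcal I}\Big(\frac\omega Hc_t^2+\frac\mu2d_t^2\Big).
$$
Summing (5) over $t=t_0,\dots,t_0+L$ therefore gives
$$
W_{t_0-1}-W_{t_0+L}\ \ge\ \frac\omega Hc_{t_0-1}^2+\frac1\Lambda\sum_{t\in\mathcal I}(\phi_t^\top y)^2 .
$$
Condition on the trajectory up to $S_{t_0}$, which determines $y$ and $c_{t_0-1}$. Assumption 4.1 then implies
$$
\mathbb EW_{t_0+L}\le(1-\rho)\,\mathbb EW_{t_0-1},\qquad\rho=\min\{1/H,\ \lambda L/\Lambda\}.
$$
Take $n_0=(L+1)\lceil2/\rho\rceil$. Every $n_0$ steps multiply the expected energy by at most $e^{-2}<1/4$. Finally,
$$
n_0\le\frac{6L}\rho=6\max\Big\{LH,\ \frac{2H}{\lambda\beta},\ \frac{4L^2}{\kappa\lambda}\Big\}\le\frac{24\tau}\alpha .\qquad∎
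$$

**Lemma B.2.** *The stopping rule satisfies $\mathbb E\,n\lesssim n_0\log(2Mj)$ and $\mathbb E\|B_{n-1}\|^{1/2}\le(1+2\log j)j^{-2}$.*

**Proof.** By Lemma B.1 and Markov's inequality,
$$
\mathbb P(n>in_0)\le\mathbb P\{W_{in_0-1}(\xi)>j^{-4}\}\le\min\{1,\ Mj^44^{-i}\}.
$$
Summing over $i$ proves the first claim.

For the second, fix $v\in(0,1)$ and let $t^*$ be the last $t\ge-1$ with $\|B_t\|>v^2$. It is almost surely finite by Lemma B.1 and monotonicity. Let $h$ be a top unit eigenvector of $B_{t^*}$. Both $t^*$ and $h$ are independent of $\xi$.

If $\|B_{n-1}\|>v^2$, then $n-1\le t^*$, and hence
$$
v^2(h^\top\xi)^2\le\xi^\top B_{t^*}\xi\le\xi^\top B_{n-1}\xi\le j^{-4}.
$$
Since $h^\top\xi$ is standard normal, this has probability at most $\min\{1,j^{-2}/v\}$. Integrating over $v\in(0,1)$ completes the proof. ∎

### B.2 Proof of Theorem 4.3

Part 3 follows from Lemmas B.1 and B.2.

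**Noise.** Put $Q_t=Q^{\pi_j}(S_t,A_t)$ and $\delta_t=R_t+\gamma_{t+1}Q_{t+1}-Q_t$. Since $c_t$ is linear in $z$, the formula
$$
z^\top\zeta_j=\sum_{t<n}c_t\delta_t
$$
defines a random vector $\zeta_j$.

Let $\mathcal F_t$ be generated by $\xi$ and the trajectory up to $(S_t,X_t,A_t)$. Both $c_t$ and the event $\{t<n\}$ are $\mathcal F_t$-measurable. By (2), given $\mathcal F_t$, the variable $\delta_t$ is centered and lies in an interval of length $bH$. Hoeffding's lemma shows that
$$
\exp\Big\{\sum_{t<\min(k,n)}\big(c_t\delta_t-b^2H^2c_t^2/8\big)\Big\}
$$
is a supermartingale in $k$. Fatou's lemma and the deterministic bound $\sum_tc_t^2\le2\alpha H^2\|z\|^2/\kappa$ give part 1.

**Remainder.** Choose $\theta^\circ$ with $\|Q^{\pi_j}-\phi^\top\theta^\circ\|_\infty\le\Delta$. Comparison with $\theta=0$ shows that $\Delta\le bH$. Thus $|\phi^\top\theta^\circ|\le2bH$, and Assumption 4.1 gives $\|\theta^\circ\|\le2bH/\sqrt\lambda$.

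By (4) and summation by parts,
$$
z=y_{n-1}+\sum_{t<n}d_t\phi_t,\qquad \sum_{t<n}d_tQ_t=\sum_{t<n}c_t(Q_t-\gamma_{t+1}Q_{t+1})+\gamma_nc_{n-1}Q_n .
$$
Combining these with the identity in (5) gives
$$
z^\top(\theta_j-\theta^\circ-\zeta_j)=-y_{n-1}^\top\theta^\circ-\gamma_nc_{n-1}Q_n-\sum_{t<n}d_t(\phi_t^\top\theta^\circ-Q_t). \tag{8}
$$

Let $\|z\|\le1$. By (7), the first two terms on the right have total absolute value at most
$$
\big(2bH\lambda^{-1/2}+bH\omega^{-1/2}\big)\|B_{n-1}\|^{1/2}\ \lesssim\ bH\sqrt{\tau/\kappa}\,\|B_{n-1}\|^{1/2}.
$$
For the last term, split time into blocks of length $n_0$. Cauchy–Schwarz and (5) on each block give
$$
\sum_{t\ge0}|d_t|\le\sqrt{2n_0/\mu}\,\sum_{i\ge0}\|B_{in_0-1}\|^{1/2}.
$$
Here $n_0/\mu\le24\tau/\kappa$. Lemma B.1 gives $\mathbb E\|B_{in_0-1}\|^{1/2}\le\min\{1,\sqrt M\,2^{-i}\}$, and these bounds sum to $O(\log 2M)$.

None of these upper bounds depends on $z$. Take $z=\phi(s,a)$ in (8), add the error $|\phi^\top\theta^\circ-Q^{\pi_j}|\le\Delta$, and apply Lemma B.2. This proves part 2. ∎

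## C Proofs of Policy Improvement and Control Results

Let $\epsilon'=\epsilon$ in the on-policy mode and $\epsilon'=0$ in the off-policy mode. For $q\in\mathbb R^{\mathcal A}$, define
$$
F(q)=\epsilon'\langle u,q\rangle+(1-\epsilon')\,\eta^{-1}\log\sum_ae^{\eta q(a)} ,
$$
where the scaled log-sum is read as $\max_aq(a)$ if $\eta=\infty$. We apply $F$ state by state. It has three properties:

- It is convex, and $\pi_k$ is a subgradient of $F$ at $\Psi_k$.
- $\langle\pi^\star,q\rangle\le F(q)$ for all $q$.
- $F(0)\le\eta^{-1}\log|\mathcal A|$.

Define two functions of the state and one scalar:
$$
\ell_k=V^\star-V^{\pi_k},\qquad D_k=F(\Psi_k)-F(0)-\sum_{i<k}\langle\pi_i,q_i\rangle,\qquad U_k=2E_k+\eta^{-1}\log|\mathcal A| .
$$
Then $0\le\ell_k\le bH$, and $U_k$ is nondecreasing. The subgradient inequality gives $0=D_1\le D_2\le\cdots$. Inequalities between functions are pointwise, and all norms below are supremum norms.

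The function $D_k$ is the part of the regret that is normally controlled by making $\eta$ small. We will show that it can grow only if the policy improves.

### C.1 Preliminary Lemmas

**Lemma C.1.** *For every $k$, $\ \sum_{i<k}\ell_i\le H(\|D_k\|+U_k)$.*

**Proof.** Since $V^{\pi_i}=\langle\pi_i,Q^{\pi_i}\rangle$,
$$
\sum_{i<k}\big(\langle\pi^\star,Q^{\pi_i}\rangle-V^{\pi_i}\big)\le\langle\pi^\star,\Psi_k\rangle-\sum_{i<k}\langle\pi_i,q_i\rangle+2E_k\le D_k+U_k .
$$
Apply the positive operator $(I-\gamma P_{\pi^\star})^{-1}$, which has norm at most $H$, and use (1). ∎

The next lemma refines the monotonicity argument of [26]. It applies to every window of rounds, and it keeps the increment of $D$.

**Lemma C.2.** *For $1\le j<k$,*
$$
D_k-D_j\le\sum_{j\le i<k}(\ell_i-\ell_k)+HU_k. \tag{9}
$$
*Consequently,*
$$
(k-1)\,\ell_k\le H(\|D_k\|+2U_k). \tag{10}
$$

**Proof.** The subgradient inequality at $\Psi_k$ gives
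$$
\langle\pi_k,\Psi_k-\Psi_j\rangle\ \ge\ F(\Psi_k)-F(\Psi_j)=D_k-D_j+\sum_{j\le i<k}\langle\pi_i,q_i\rangle .
$$
Replace $q_i$ by $Q^{\pi_i}$ on both sides. On the left this costs at most $\|\sum_{j\le i<k}w_i\|\le E_k$, however $\pi_k$ depends on the errors. On the right it also costs at most $E_k$. Hence
$$
\sum_{j\le i<k}\big(\langle\pi_k,Q^{\pi_i}\rangle-V^{\pi_i}\big)\ \ge\ D_k-D_j-2E_k .
$$
Apply $(I-\gamma P_{\pi_k})^{-1}$. By (1), the left side becomes $\sum_{j\le i<k}(\ell_i-\ell_k)$. Because $D_k-D_j\ge0$, the right side becomes at least $D_k-D_j-2HE_k$. This proves (9).

For (10), take $j=1$ in (9), and use $D_k\ge0$ and Lemma C.1. ∎

**Lemma C.3.** *Let $m=\lceil4H\rceil+1$. Then $\|D_m\|\le5bH^2+HU_m$, and for every positive multiple $k$ of $m$,*
$$
\|D_{2k}\|\le\tfrac54\|D_k\|+8H^2U_{3k}.
$$

**Proof.** The first claim follows from (9) with $j=1$ and $k=m$, since $m-1\le5H$.

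For the second, let $n=k/m$. For $l=k+1,\dots,2k+n$, inequality (9) gives
$$
D_l-D_{l-n}\le\sum_{h=1}^n(\ell_{l-h}-\ell_l)+HU_{3k}.
$$
We sum over $l$, and both sides telescope. By monotonicity of $D$, the left side becomes
$$
\sum_{l=2k+1}^{2k+n}D_l-\sum_{l=k-n+1}^{k}D_l\ \ge\ n(D_{2k}-D_k).
$$
For each $h\le n$, nonnegativity of $\ell$ gives $\sum_l(\ell_{l-h}-\ell_l)\le\sum_{i=k-n+1}^k\ell_i$. Dividing by $n$,
$$
D_{2k}-D_k\le\sum_{i=k-n+1}^k\ell_i+(m+1)HU_{3k}.
$$
By (10), the sum on the right is at most
$$
\frac{nH}{k-n}(\|D_k\|+2U_k)=\frac{H}{m-1}(\|D_k\|+2U_k)\le\tfrac14(\|D_k\|+2U_k).
$$
Since $m+1\le7H$, the claim follows. ∎

### C.2 Proof of Theorem 4.4

Put $K=K_2+b+\eta^{-1}\log|\mathcal A|$, so that $\mathbb EU_k\lesssim K_1\sqrt k+K+K_3k$. For $k=m2^i$, iterating Lemma C.3 gives
$$
\mathbb E\|D_k\|\le(5/4)^i\,\mathbb E\|D_m\|+8H^2\sum_{l<i}(5/4)^{i-1-l}\,\mathbb EU_{3m2^l}.
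$$
Since $5/4<2^{1/3}<\sqrt2$, summing the three geometric series yields
$$
\mathbb E\|D_k\|\lesssim H^2\big(K_1\sqrt k+Kk^{1/3}+K_3k\big).
$$

If $J\ge m$, choose such a $k$ with $2J\le k<4J$. By (10) and monotonicity,
$$
\max_{J\le l\le2J}\|\ell_l\|\le\frac{H(\|D_k\|+2U_k)}{J-1},
$$
and taking expectations proves the theorem.

If $J<m\le6H$, then $H^3bJ^{-2/3}\ge bH/4$, and the result follows from $\ell_l\le bH$. ∎

### C.3 Proof of Theorem 4.6

Apply Theorem 4.4 with $q_i=\phi^\top\theta_i$. By Theorem 4.3,
$$
w_i(s,a)=\phi(s,a)^\top\zeta_i+e_i(s,a),\qquad\langle\pi_i,w_i\rangle(s)=\bar\phi_i(s)^\top\zeta_i+\langle\pi_i,e_i\rangle(s),
$$
where $\bar\phi_i(s)=\sum_a\pi_i(a|s)\phi(s,a)$. This vector has norm at most one, is known before round $i$, and depends on $s$ only through its feature tuple.

The terms involving $\zeta_i$ therefore form at most $N(|\mathcal A|+1)$ sequences of conditionally centered $\sigma$-sub-Gaussian variables. A sum over a window is a difference of two partial sums. Lemma D.1 and part 2 of Theorem 4.3 thus give
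$$
\mathbb EE_k\lesssim\sigma\sqrt{k\log(2N|\mathcal A|)}+bH\sqrt{\tau/\kappa}+k\sqrt{\tau/\kappa}\,\log(2M)\,\Delta .
$$

Theorem 4.4 now gives the second and third terms of the stated bound, together with the first term in the form
$$
bH^5\sqrt{\frac{\alpha\log(2N|\mathcal A|)}{\kappa J}} .
$$
Every round has at least one transition, so part 3 of Theorem 4.3 gives $J\le T\lesssim(\tau/\alpha)J\log(2MJ)$. Hence $\alpha/J\lesssim\tau\log(2MT)/T$, which proves the bound.

If $\Delta=0$, the bounds for $J=1,2,4,\dots$ are summable, so $\|V^\star-V^{\pi_j}\|_\infty\to0$ almost surely. If also $\eta=\infty$, the algorithm can produce at most $|\mathcal A|^N$ policies. The error then takes finitely many values, so it is eventually zero. ∎

## D Auxiliary Lemma

**Lemma D.1.** *For $l=1,\dots,r$, let $(Z_i^l)_{i\ge1}$ be adapted to a filtration $(\mathcal G_i)$, with $\mathbb E[e^{vZ_i^l}\mid\mathcal G_{i-1}]\le e^{v^2\sigma^2/2}$ for all real $v$. Then*
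$$
\mathbb E\max_{l\le r,\ j\le k}\Big|\sum_{i\le j}Z_i^l\Big|\lesssim\sigma\sqrt{k\log(2r)} .
$$

**Proof.** Apply the maximal inequality to the nonnegative supermartingales $\exp(v\sum_{i\le j}Z_i^l-jv^2\sigma^2/2)$, with $v=\pm x/(k\sigma^2)$. A union bound shows that the maximum exceeds $x$ with probability at most $\min\{1,\,2re^{-x^2/(2k\sigma^2)}\}$. Integrating over $x>0$ gives the result. ∎
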